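\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\per}{\mathrm{per}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}

\title{Without-Replacement Sampling under Limited Feedback:\\ Comparison Results and Application to Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
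\maketitle

\begin{abstract}
Sampling from $m$ data points with and without replacement can be told apart after about $\sqrt m$ draws, so guarantees for the two schemes are normally proved separately. We ask what happens when an algorithm sees only a few bits or a noisy measurement of each sampled point, and chooses adaptively what to measure. The answer is governed by the $\chi^2$-capacity $\kappa$ of one observation, regardless of the dimension or the structure of the losses. The two schemes remain indistinguishable for order $m/\sqrt{\kappa}$ iterations if $\kappa\geq1$, and for order $\kappa^{-2}$ reshuffled passes (up to a logarithm) if $\kappa\leq 1$. Both thresholds are tight. If the observations are locally private, then over a full pass \emph{every} nonnegative error measure is at most a constant times its with-replacement value in expectation, for every algorithm and every instance. For noiseless bits this is false, and we determine how much a failure probability can grow. As an application, we give a dimension-free comparison between the trajectories of stochastic gradient Langevin dynamics under random reshuffling and under independent sampling, without convexity or smoothness. The proofs use Alexandrov's inequality and an entropy bound for permanents.
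\end{abstract}

\section{Introduction}

A basic task in machine learning is to minimize an average of losses,
\begin{equation}\label{eq:obj}
F(\bw)=\frac1m\sum_{i=1}^m f_i(\bw),\qquad \bw\in\Wcal,
\end{equation}
or to sample from a density proportional to $e^{-\beta F}$. Stochastic methods do this by inspecting one loss at a time. Their analysis is simplest when the losses are drawn independently, while implementations usually go through the data in a shuffled order.

Shamir \cite{shamir} showed that in several convex settings, a pass over shuffled data is not much worse than independent sampling. He also noted that for fewer than about $\sqrt m$ iterations no separate analysis is needed. Independent sampling is then unlikely to repeat an index, so the two schemes have nearly the same law. Past this birthday bound his proofs use concentration and uniform convergence, and he asked whether these tools, and the structural assumptions they need, can be avoided.

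Our starting point is that a repeated index can be noticed only by an algorithm that recognizes data points. Many algorithms see too little for that. A bandit or zeroth-order method may see one noisy loss value, a private method sees a randomized message, and Langevin dynamics sees a gradient to which much larger Gaussian noise has been added. This suggests the following question:
\begin{center}
\emph{If an algorithm gets limited feedback on each sample, but chooses its queries adaptively,\\ for how long do its with-replacement guarantees remain valid without replacement?}
\end{center}
Adaptivity is essential here, since the query point of any iterative method depends on what it has seen.

\subsection{What Has Been Shown Before?}

Most results on shuffling concern a particular method and a particular class of losses. For smooth convex losses, without-replacement stochastic gradient descent (SGD) is now well understood (e.g.\ \cite{nagaraj,liu}). For non-smooth convex losses, Koren et al.\ \cite{koren} showed that one pass with the standard step size can have constant suboptimality, so no general comparison is possible for methods that see exact gradients. Bernasconi et al.\ \cite{bernasconi} convert stochastic online algorithms into random-order ones, by modifying the algorithm. For Langevin dynamics, Shaw and Whalley \cite{shaw} show that reshuffling reduces the bias, assuming strong convexity and smoothness.

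General comparisons are known when all samples are observed through one \emph{fixed} channel. Suppose each point has one of $r$ colors, and only the colors of $T$ draws are seen. Stam \cite{stam} bounded the relative entropy between the two schemes by
\begin{equation}\label{eq:stam}
\frac{(r-1)\,T(T-1)}{2(m-1)(m-T+1)};
\end{equation}
see also \cite{df}. Fixed noisy channels were treated by Tang and Polyanskiy \cite{tang}, and by Han and Niles-Weed \cite{hnw1,hnw2}, whose work is the closest to ours. The latter bound the $\chi^2$-divergence between the schemes in terms of the $\chi^2$-capacity $\kappa$ and related parameters. They obtain $\Ocal(\kappa^2)$ for a full pass when $\kappa$ is small, and indistinguishability for $T=o(m/\sqrt\kappa)$ when it is large. Their second moment computation uses the independence of the observations under with-replacement sampling, which is lost when the channels are chosen adaptively.

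Adaptive observers appear in the literature on card guessing with yes/no feedback \cite{dghs,nie,luo}. Those works bound the expected score in a specific game, rather than the law of the observations. In cryptography, the two schemes have been compared for observers with bounded memory \cite{jt,dinur}. Our algorithms may store everything they see, and charging them for this memory gives back the birthday bound. A related phenomenon occurs in adaptive data analysis, where few-bit queries on independent subsamples reveal little about a dataset \cite{blanc}.

\subsection{Our Results}

We compare the laws of the entire run of an arbitrary adaptive algorithm under the two schemes. The algorithm is not modified, and the losses need not be convex or smooth. Let $\kappa$ bound the $\chi^2$-capacity of each observation. For example, $\kappa\leq r-1$ if an observation takes $r$ values.
\begin{itemize}
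\item After $t$ iterations, the algorithm has at most $2\kappa t/(m(m-t))$ nats of information about the next index. Consequently, a regret bound $R_T$ yields suboptimality $R_T/T+\Ocal(\sqrt{\kappa T}/m)$ for bounded losses, with no Rademacher complexity term.
\item Stam's bound \eqref{eq:stam} holds for adaptive algorithms \emph{with the same constant}, and with $r-1$ replaced by $\min\{\kappa,\kappa^2\}$. The birthday bound $\sqrt m$ thus becomes $m/\sqrt\kappa$ iterations for large $\kappa$. For small $\kappa$, it becomes about $\kappa^{-2}$ reshuffled passes.
\item For Langevin dynamics with step size $\eta$ and batch size $b$, the relative entropy between the reshuffled and the with-replacement trajectories is of order $(\eta/b)^2$ per \emph{pass} when $\eta$ is small, in any dimension. This order is tight.
\item For $\varepsilon$-locally private observations, the likelihood ratio of a full pass is bounded \emph{pointwise} by an explicit constant $C_\varepsilon$. Hence every with-replacement bound on a nonnegative error, or on a failure probability, holds without replacement up to the factor $C_\varepsilon$.
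\item For general observations of bounded capacity and half a pass, a failure probability $\delta$ grows by a factor of at most $\exp(\Ocal(\log(1/\delta)/\log\log(1/\delta)))$. An algorithm with one-bit feedback attains this growth.
\end{itemize}
To our knowledge, these are the first comparisons past the birthday bound that apply to arbitrary adaptive algorithms with unbounded memory. For a fixed channel, we do not claim to improve the $\chi^2$ bounds of \cite{hnw1,hnw2}.

Section~\ref{sec:prelim} defines the model. Section~\ref{sec:online} presents the information bound, Section~\ref{sec:kl} the relative entropy bound and its application, and Section~\ref{sec:transfer} the multiplicative comparisons. The proofs are in Section~\ref{sec:proofs}, followed by open questions in Section~\ref{sec:summary} and an appendix of elementary estimates.

\section{Preliminaries and Notation}\label{sec:prelim}

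Throughout, $m\geq2$, $[m]=\{1,\ldots,m\}$, $u$ is the uniform probability vector on $[m]$, and $\sigma$ is a uniformly random permutation of $[m]$. Norms are Euclidean, logarithms are natural, and $c,c',c_1$ are positive universal constants. We write $H$, $I$ and $\KL$ for entropy, mutual information and relative entropy. Taylor's formula gives, for probability densities $p,q$,
\begin{equation}\label{eq:taylor}
\KL(p\|q)=\int_0^1(1-z)\int\frac{(p-q)^2}{q+z(p-q)}\,dy\,dz .
\end{equation}
In particular, $\KL(p\|q)\leq\chi^2(p\|q):=\int (p-q)^2/q$. Also, if $p,q$ are probability vectors with all entries at most $M$, then $\KL(p\|q)\geq\norm{p-q}^2/(2M)$.

A \emph{channel} $k$ is a family of probability densities $k(\cdot|i)$, $i\in[m]$, with respect to a fixed $\sigma$-finite measure $dy$. An \emph{algorithm} starts from a random seed $Y_0$, independent of the sampled indices. At iteration $t$, it chooses an iterate $\bw_t$ and a channel $k_t$ as measurable functions of the \emph{transcript} $Y_{0:t-1}=(Y_0,\ldots,Y_{t-1})$. An index $i_t$ is then sampled, and the algorithm receives $Y_t\sim k_t(\cdot|i_t)$, generated with fresh randomness. It does not receive $i_t$. For instance, $Y_t$ may be a noisy version of $f_{i_t}(\bw_t)$ or of $\nabla f_{i_t}(\bw_t)$. The losses are fixed, and the algorithm may depend on them arbitrarily.

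Let $P_T$ be the law of $Y_{0:T}$ when $i_t=\sigma(t)$, and let $Q_T$ be its law when the $i_t$ are independent and uniform. For $T=Nm$, the law $P_T$ refers to random reshuffling, with an independent permutation in each of the $N$ passes.

\begin{definition}
The \emph{capacity} and the \emph{overlap} of a channel $k$ are, respectively,
\[
\kappa(k)=\sup_{\mu}\int\frac{\Var_{i\sim\mu}[k(y|i)]}{\E_{i\sim\mu}[k(y|i)]}\,dy
\qquad\text{and}\qquad
\gamma(k)=\int\min_i k(y|i)\,dy,
\]
where $\mu$ ranges over distributions on $[m]$ and $0/0=0$. For $\varepsilon>0$, the channel is \emph{$\varepsilon$-private} if $k(y|i)\leq e^{\varepsilon}k(y|j)$ for all $y,i,j$.
\end{definition}
These are the $\chi^2$-capacity used in \cite{hnw1}, the Doeblin coefficient, and local differential privacy \cite{djw}. We say that an algorithm has capacity at most $\kappa$, has overlap at least $\gamma$, or is $\varepsilon$-private, if this holds for every channel it may choose. The following standard estimates are proved in the appendix.

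\begin{lemma}\label{lem:cap}
Every channel satisfies $\kappa(k)\leq m-1$. Moreover:
\begin{enumerate}
\item[(a)] If $k$ has at most $r$ possible outputs, then $\kappa(k)\leq r-1$.
\item[(b)] If $k$ is $\varepsilon$-private, then $\kappa(k)\leq\sinh^2(\varepsilon/2)$.
\item[(c)] If $k(\cdot|i)=\Ncal(\bg_i,s^2\mathbf{I}_d)$ and $\norm{\bg_i-\bg_j}^2\leq\theta s^2$ for all $i,j$, then $\kappa(k)\leq e^\theta-1$ and $\log(1/\gamma(k))\leq\theta/2+\sqrt{2\theta\log m}$.
\end{enumerate}
\end{lemma}

\section{Online Algorithms without Uniform Convergence}\label{sec:online}

Without-replacement sampling differs from independent sampling only in that the past helps to predict the next index. Our key lemma bounds how much it can help.

\begin{lemma}\label{lem:key}
If an algorithm of capacity at most $\kappa$ is run without replacement, then for every $0\leq t<m$,
\[
I_t~:=~I\big(Y_{0:t};\sigma(t+1)\big)~\leq~\kappa\sum_{s=1}^{t}\frac1{(m-s)^2}~\leq~\frac{2\kappa t}{m(m-t)} .
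\]
\end{lemma}

For example, after one yes/no question about each of the first $m/2$ samples, the algorithm may hold nearly $m/2$ bits of information about $\sigma$. Only $\Ocal(1/m)$ bits concern the next sample. A first consequence is the following counterpart of \cite[Theorem 2]{shamir}.

\begin{theorem}\label{thm:regret}
Let $\Wcal$ be any set, let $\bw^*\in\Wcal$, and suppose $|f_i(\bw)|\leq B$ for all $i,\bw$. Suppose an algorithm has capacity at most $\kappa$, and has expected regret at most $R_T$ against $\bw^*$ on every fixed sequence of $T\leq m$ of the losses. Then under without-replacement sampling,
\[
\E\left[\frac1T\sum_{t=1}^TF(\bw_t)-F(\bw^*)\right]~\leq~\frac{R_T}{T}+\frac{4B\sqrt{\kappa T}}{m}.
\]
\end{theorem}
\begin{proof}
Since $\E[f_{\sigma(t)}(\bw^*)]=F(\bw^*)$, the left hand side is at most $R_T/T$ plus the average over $t$ of $\E[F(\bw_t)-f_{\sigma(t)}(\bw_t)]$, as in \cite{shamir}. Let $\mu_{t-1}$ be the law of $\sigma(t)$ given $Y_{0:t-1}$, so that $I_{t-1}=\E[\KL(\mu_{t-1}\|u)]$. As $\bw_t$ is a function of $Y_{0:t-1}$, Pinsker's inequality and Lemma~\ref{lem:key} give
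\[
\big|\E[F(\bw_t)-f_{\sigma(t)}(\bw_t)]\big|\leq B\,\E\norm{\mu_{t-1}-u}_1\leq B\sqrt{2I_{t-1}}\leq 2B\sqrt{\frac{\kappa T}{m(m-t+1)}} .
\]
Finally, $\sum_{t=1}^T(m-t+1)^{-1/2}\leq2(\sqrt m-\sqrt{m-T})\leq 2T/\sqrt m$.
\end{proof}

The proof of Lemma~\ref{lem:key}, in Subsection~\ref{sub:key}, tracks the information about the \emph{last} index $\sigma(m)$, which also equals $I_t$. Whatever the algorithm has asked, the posterior weight of a permutation is a term of a nonnegative permanent. Alexandrov's inequality then bounds the correlation between any functions of two unseen indices by $1/(n-1)$, where $n$ is the number of unseen indices. Information is quadratic in correlation, so one more observation reveals at most $\kappa/(n-1)^2$ nats about $\sigma(m)$.

\section{Indistinguishability Past the Birthday Bound}\label{sec:kl}

We next compare the laws of the whole transcript. This covers all iterates, and any output computed from them.

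\begin{theorem}\label{thm:kl}
Suppose an algorithm has capacity at most $\kappa$. Then for every $T\leq m$,
\[
\KL(P_T\|Q_T)~\leq~\min\{\kappa,\kappa^2\}\cdot\frac{T(T-1)}{2(m-1)(m-T+1)} .
\]
If it also has overlap at least $\gamma\geq0$, then for every number $N$ of passes,
\[
\KL(P_{Nm}\|Q_{Nm})~\leq~N\cdot\min\{\kappa,\kappa^2\}\cdot\min\left\{1+\log m,~8\log\frac{2e}{\gamma}\right\}.
\]
\end{theorem}

By Pinsker's inequality, the total variation distance is $\Ocal(T\sqrt\kappa/m)$ for $T\leq m/2$. Taking $\kappa=m-1$ recovers the birthday threshold. With a constant number of bits per sample, the distance vanishes for all $T=o(m)$.

\begin{remark}[Tightness]
If the index itself is observed and $T=o(m)$, the relative entropy is $-\sum_{j<T}\log(1-j/m)=(1+o(1))T(T-1)/(2m)$, so the constant in the first bound cannot be reduced. For a fixed balanced coloring with $r\geq2$ colors, where $r$ and $m$ are powers of two, the total variation distance is $\Theta(\min\{T(T-1)/m,\,T\sqrt r/m,\,1\})$ \cite{gg}. Hence the threshold $m/\sqrt\kappa$ is tight, and in the worst case over channels of a given capacity, adaptivity does not lower it. The threshold of $\kappa^{-2}$ passes is shown to be tight below.
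\end{remark}

\subsection{Application to Langevin Dynamics with Random Reshuffling}

Stochastic gradient Langevin dynamics \cite{wt}, with step size $\eta$, inverse temperature $\beta$ and batch size $b$ dividing $m$, repeats the update
\begin{equation}\label{eq:sgld}
\bw~\leftarrow~\Pi_\Wcal\left(\bw-\frac\eta b\sum_{i\in\text{batch}}\nabla f_i(\bw)+\sqrt{\frac{2\eta}{\beta}}\;\boldsymbol{\xi}\right),\qquad\boldsymbol{\xi}\sim\Ncal(\mathbf{0},\mathbf{I}_d).
\end{equation}
Here $\Pi_\Wcal$ projects on a closed convex set, possibly $\reals^d$, and a batch consists of the next $b$ sampled indices. The symbol $\nabla f_i$ may denote any measurable vector field, such as a choice of subgradients, and $\nabla F$ is the average of these fields.

\begin{corollary}\label{cor:sgld}
Suppose $\norm{\nabla f_i(\bw)-\nabla F(\bw)}\leq G$ for all $i$ and $\bw$, and that $\theta:=2\eta\beta G^2/b\leq1$. Let $P$ and $Q$ be the laws of the trajectory of \eqref{eq:sgld} over $Nm/b$ updates from the same initial distribution, under random reshuffling and under independent sampling respectively. Then
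\[
\KL(P\|Q)~\leq~c\,N\theta^2\left(1+\sqrt{\theta\log m}\right).
\]
Conversely, for every even $m$ there are linear losses on $\Wcal=\reals$ satisfying the assumption, for which the total variation distance between $P$ and $Q$ is at least $1-328/(N\theta^2)$.
\end{corollary}

Thus, when $\theta\leq1/\log m$, it takes order $\theta^{-2}$ passes to detect reshuffling. In this regime, any total variation guarantee for the with-replacement dynamics also holds under reshuffling, at an additive cost of $\Ocal(\theta\sqrt N)$. For comparison, Das et al.\ \cite{das} bound the relative entropy between the with-replacement and the full-gradient trajectories, with a leading term of order $\theta^2$ per \emph{update}. The cost of reshuffling is smaller by a factor of $m/b$.

\section{Transferring Expectations and Failure Probabilities}\label{sec:transfer}

An additive bound on probabilities says little about a small expected error or a rare failure, and it need not be small over a full pass. For these we need a multiplicative comparison. The strongest one holds for private feedback.

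\begin{theorem}\label{thm:private}
Suppose an algorithm is $\varepsilon$-private and $T\leq m$. Let $z=\sinh^2(2\varepsilon)$ and $C_\varepsilon=\left(2e^{1+\varepsilon}\lceil z\rceil\right)^{z}$. Then every nonnegative function $\Phi$ of the transcript satisfies
\[
\E_{P_T}[\Phi]~\leq~C_\varepsilon\cdot\E_{Q_T}[\Phi].
\]
In the other direction, $\KL(Q_T\|P_T)\leq e^{3\varepsilon}\sinh^2(\varepsilon/2)$.
\end{theorem}

We may take $\Phi$ to be the suboptimality of the last iterate, the squared gradient norm of a non-convex objective, or the indicator that a confidence interval fails. The comparison is on the same instance, so it also preserves instance-dependent rates. The second bound shows that shuffling cannot help much either. It implies $Q_T(E)\leq(\KL(Q_T\|P_T)+\log2)/\log(1/P_T(E))$ for every event $E$. So for fixed $\varepsilon$, and within one pass, the two schemes have exactly the same rates of convergence in probability.

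The theorem covers locally private SGD \cite{djw}, but privacy need not be the goal. Suppose a bandit or zeroth-order method uses the value $f_{i_t}(\bw_t)\in[-B,B]$ only through a random sign with mean $\tanh(\varepsilon/2)f_{i_t}(\bw_t)/B$. This method is $\varepsilon$-private, and the rescaled sign is an unbiased estimate of the loss, of magnitude $\Ocal(B)$ for constant $\varepsilon$.

\begin{remark}[Size of the constant]\label{rem:const}
We have $C_\varepsilon=1+\Ocal(\varepsilon^2)$ as $\varepsilon\to0$, and $C_{1/4}<1.7$. The proof also shows that $z$ can be replaced by any fixed number larger than $\sinh^2(\varepsilon/2)/(1-e^{-\varepsilon}/2)^2$, once $m$ is large enough. For $\varepsilon=1$ this gives a factor below $3.1$.
\end{remark}

With noiseless feedback no constant factor is possible, even for one bit per sample and half a pass. The loss is nevertheless small. To state it, define for $T\leq m$
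\[
\Lambda_T=1+\log\frac{m}{m-T+1}.
\]

\begin{theorem}\label{thm:tail}
Suppose an algorithm has capacity at most $\kappa>0$. Let $\rho=\kappa\Lambda_TT/m$ if $T\leq m$, and $\rho=N\kappa\Lambda_m$ if $T=Nm$. For every $\delta\in(0,1)$ and every event $E$ with $Q_T(E)\leq\delta$,
\[
P_T(E)~\leq~\delta\cdot\exp\left(c\rho+\frac{c\log(1/\delta)}{\log\left(e+\rho^{-1}\log(1/\delta)\right)}\right).
\]
Conversely, there are arbitrarily small $\delta$ for which some $m$, some algorithm with one-bit feedback and some event $E$ satisfy
\[
Q_{m/2}(E)=\delta\qquad\text{and}\qquad P_{m/2}(E)\geq\delta\cdot\exp\left(\frac{c'\log(1/\delta)}{\log\log(1/\delta)}\right).
\]
\end{theorem}

When $\rho$ is bounded, a failure probability $\delta$ therefore becomes $\delta^{1-o(1)}$ as $\delta\to0$. This includes half a pass with a constant number of bits per sample, and $\Ocal(1/(\theta\log m))$ passes of Langevin dynamics. Unlike $C_\varepsilon$, the constant $c$ given by our proof is very large.

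Both theorems come from bounding the likelihood ratio separately for each transcript, which removes adaptivity from the problem. For probability vectors $\alpha_1,\ldots,\alpha_T$ on $[m]$, let
\[
L(\alpha_1,\ldots,\alpha_T)=\E_\sigma\left[\prod_{t=1}^Tm\,\alpha_t(\sigma(t))\right].
\]
Given the seed and the indices, the observations have density $\prod_tk_t(Y_t|i_t)$, where each $k_t$ is determined by the transcript. Averaging over the indices shows that for $T\leq m$,
\begin{equation}\label{eq:lr}
\frac{dP_T}{dQ_T}=L(\alpha_1,\ldots,\alpha_T),\qquad\text{where}\quad\alpha_t(i)=\frac{k_t(Y_t|i)}{\sum_jk_t(Y_t|j)} .
\end{equation}
Up to normalization, $L$ is a rectangular permanent, and we bound it as follows.

\begin{proposition}\label{prop:per}
For all $T\leq m$ and all probability vectors $\alpha_1,\ldots,\alpha_T$ on $[m]$,
\[
\log L(\alpha_1,\ldots,\alpha_T)~\leq~c_1\sum_{t=1}^T\min\left\{1,~\Lambda_T\norm{\alpha_t-u}^2\right\}.
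\]
\end{proposition}

Sharper estimates are known for doubly stochastic matrices with a spectral gap, when they have small entries \cite{mccullagh} or are positive semidefinite \cite{hnw1}. The rows produced by an adaptive algorithm need not have any of these properties.

\section{Proofs}\label{sec:proofs}

\subsection{Results on Permanents}

The permanent of the matrix with rows $a_1,\ldots,a_m\in\reals^m$ is $\per(a_1,\ldots,a_m)=m!\,\E_\sigma[\prod_ta_t(\sigma(t))]$. Appending copies of $u$ to the arguments of $L$ does not change its value, and with $m$ arguments $L=(m^m/m!)\,\per$. We use three classical results.
\begin{enumerate}
\item[(F1)] \emph{Alexandrov's inequality} \cite[Chapter 12]{vlw}. If $a_1,\ldots,a_{m-2}$ and $\psi$ are nonnegative vectors and $\phi$ is any real vector, then
\[
\per(a_1,\ldots,a_{m-2},\psi,\phi)^2\geq\per(a_1,\ldots,a_{m-2},\psi,\psi)\cdot\per(a_1,\ldots,a_{m-2},\phi,\phi).
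\]
\item[(F2)] A doubly stochastic matrix has permanent at least $m!/m^m$ (Egorychev and Falikman; see \cite[Chapter 12]{vlw}). A square matrix with positive entries can be made doubly stochastic by multiplying its rows and columns by positive numbers \cite{sinkhorn}.
\item[(F3)] $\per(a_1,\ldots,a_m)\leq m!\,m^{-m/2}\prod_t\norm{a_t}$ (Carlen, Lieb and Loss \cite{cll}).
\end{enumerate}

The next lemma underlies both Proposition~\ref{prop:per} and Theorem~\ref{thm:private}. Its first step is Radhakrishnan's random-order entropy argument \cite{radha}, with the marginals as reference distributions, as in Anari and Rezaei \cite{ar}. We then linearize around the uniform matrix, where that argument loses nothing.

\begin{lemma}\label{lem:entropy}
Let $2\leq T\leq m$ and suppose $L=L(\alpha_1,\ldots,\alpha_T)>0$. Let $X=(X_1,\ldots,X_T)$ consist of independent draws from $\alpha_1,\ldots,\alpha_T$, conditioned on being distinct. Let $\nu_t$ be the law of $X_t$, and let $v_t=\norm{\nu_t-u}^2$. Then
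\[
\log L~\leq~\sum_{t=1}^T\Big(\min\{\lambda v_t,\,6\sqrt{v_t}\}-\KL(\nu_t\|\alpha_t)\Big),
\qquad\text{where}\quad
\lambda=\frac1T\sum_{j=0}^{T-1}\frac{j}{T-1}\cdot\frac{m}{m-j}.
\]
Moreover, $\lambda\leq2\Lambda_T$ and $\lambda T/m\leq\Lambda_T$.
\end{lemma}
\begin{proof}
Let $h=\sum_{j=1}^{T-1}1/(m-j)$, so that $h\leq\Lambda_T$. Then $\lambda T/m\leq h$, and $\lambda\leq\frac1T\sum_{j<T}(1+\frac j{m-j})\leq1+h$. This proves the last two claims.

\emph{The entropy bound.} Let $D$ be the probability that the independent draws are distinct, so that $L=D/\prod_{j<T}(1-j/m)$. Each value $x$ of $X$ has probability $\prod_t\alpha_t(x_t)/D$, and hence
\begin{equation}\label{eq:logD}
\log D=H(X)-\sum_tH(\nu_t)-\sum_t\KL(\nu_t\|\alpha_t).
\end{equation}
Let $S\subseteq[T]\setminus\{t\}$. Given $X_S=(X_s)_{s\in S}$, the variable $X_t$ avoids the values in $X_S$. Its conditional entropy is at most its cross-entropy against $\nu_t$, restricted to the other values and renormalized. Therefore
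\[
H(X_t|X_S)\leq H(\nu_t)+\E\left[\log\Big(1-\sum_{s\in S}\nu_t(X_s)\Big)\right].
\]
Expand $H(X)$ by the chain rule, and average over a uniformly random order of $[T]$. The number $j$ of predecessors of $t$ is uniform on $\{0,\ldots,T-1\}$. Given $j$, each $s\neq t$ is a predecessor with probability $j/(T-1)$. Jensen's inequality, applied for each $j$, and \eqref{eq:logD} yield
\[
\log D\leq\sum_t\big(g(x_t)-\KL(\nu_t\|\alpha_t)\big),
\]
where now
\[
x_t=\sum_{s\neq t}\inner{\nu_s,\nu_t},\qquad g(x)=\frac1T\sum_{j=0}^{T-1}\log\left(1-\frac{jx}{T-1}\right).
\]
Put $x_0=(T-1)/m$. Then $\log L=\log D-Tg(x_0)$, the function $g$ is concave, and $g'(x_0)=-\lambda$.

\emph{Linearization.} Let $\ell=\sum_s\nu_s$. Its entries sum to $T$, and each is at most $1$ because the $X_s$ are distinct. Set $y_t=x_t+v_t=\inner{\nu_t,\ell}-1/m$. Then $0\leq x_t\leq y_t\leq1-1/m$, and
\[
\sum_ty_t=\norm{\ell}^2-\frac Tm\geq\frac{T^2-T}{m}=Tx_0 .
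\]
It therefore suffices to prove that for each $t$,
\begin{equation}\label{eq:tangent}
g(x_t)\leq g(x_0)-\lambda(y_t-x_0)+\min\{\lambda v_t,6\sqrt{v_t}\}.
\end{equation}
Bounding $g(x_t)$ by the tangent at $x_0$ gives this with $\lambda v_t$ as the last term. If $T\leq m/2$, then $\lambda\leq2$ and $v_t\leq1$, so $\lambda v_t$ attains the minimum and we are done. Suppose $T>m/2$. Separating the term $j=T-1$, we get for $0\leq x\leq1-1/m$ that
\[
-g'(x)\leq\frac1{T(1-x)}+\int_0^1\frac{dz}{1-zx}\leq2+\frac2{\sqrt{1-x}},
\]
where we used $1-zx\geq\sqrt{(1-z)(1-x)}$. Integrating over $[x_t,y_t]$ gives $g(x_t)\leq g(y_t)+2v_t+4\sqrt{v_t}\leq g(y_t)+6\sqrt{v_t}$. Bounding $g(y_t)$ by the tangent at $x_0$ completes the proof of \eqref{eq:tangent}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:per}]
We may assume $T\geq2$ and $L>0$. Write $\Delta_t=\norm{\alpha_t-u}^2=\norm{\alpha_t}^2-1/m\leq1$. Let $M=e^7\sqrt{2/m}$, and fix a universal $m_0$ such that $1/(2M)\geq4(1+\log m)$ whenever $m\geq m_0$.

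If $m<m_0$, then (F3) gives $L\leq\prod_t(1+m\Delta_t)^{1/2}$. Thus $\log L\leq\frac{m_0}2\sum_t\Delta_t$, which suffices since $\Delta_t\leq\min\{1,\Lambda_T\Delta_t\}$.

Let $m\geq m_0$, and let $A$ be the $t$-th summand in Lemma~\ref{lem:entropy}. We drop the subscript $t$. Since $A\leq6$ and $\lambda\leq2\Lambda_T$, it is enough to show that $A\leq2e^{14}\lambda\Delta$. There are three cases.
\begin{itemize}
\item Suppose $\norm\nu\geq e^7\norm\alpha$. Let $\phi=(e^7-1)\nu/\norm\nu$. By concavity, $\log(1+\phi(i))\geq7\nu(i)/\norm\nu$. The variational formula for relative entropy gives
\[
\KL(\nu\|\alpha)\geq\sum_i\nu(i)\log(1+\phi(i))-\log(1+\inner{\alpha,\phi})\geq7\norm\nu-e^7\norm\alpha\geq6\norm\nu .
\]
As $\norm\nu\geq\sqrt v$, we get $A\leq0$.
\item Suppose $\norm\nu<e^7\norm\alpha$ and $\Delta\geq1/m$. Then $v\leq e^{14}(\Delta+1/m)\leq2e^{14}\Delta$, and $A\leq\lambda v$.
\item Suppose $\norm\nu<e^7\norm\alpha$ and $\Delta<1/m$. All entries of $\nu$ and $\alpha$ are then at most $M$, so $\KL(\nu\|\alpha)\geq\norm{\nu-\alpha}^2/(2M)\geq2\lambda\norm{\nu-\alpha}^2$. Since $v\leq2\Delta+2\norm{\nu-\alpha}^2$, we get $A\leq2\lambda\Delta$.\qedhere
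\end{itemize}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{sub:key}

Permanents were used to describe posteriors in card guessing by Chung et al.\ \cite{cdgm}. Reading an inequality such as (F1) as a spectral bound is familiar from work on log-concave polynomials \cite{alov}.

Fix $1\leq s\leq m-1$ and condition on $Y_{0:s-1}$. This determines $k_1,\ldots,k_s$. By Bayes' rule, the conditional law of $\sigma$ is proportional to $\prod_{j<s}a_j(\sigma(j))$, where $a_j(i)=k_j(Y_j|i)\geq0$. In particular, the $n=m-s+1\geq2$ variables $\sigma(s),\ldots,\sigma(m)$ are exchangeable. Let $\mu$ be their common law, and define an operator on $L^2(\mu)$ by
\[
(\mathcal M\phi)(i)=\E[\phi(\sigma(s))\mid\sigma(m)=i].
\]
It preserves constants, and it is self-adjoint by exchangeability.

Let $\phi$ have mean zero under $\mu$. Apply (F1) with $\psi=\mathbf1$, taking as the first $m-2$ rows $a_1,\ldots,a_{s-1}$ and $n-2$ copies of $\mathbf1$. After division by the square of the normalizing constant of the posterior, it reads
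\[
0=\big(\E[\phi(\sigma(m))]\big)^2\geq\E[\phi(\sigma(s))\phi(\sigma(m))]=\inner{\phi,\mathcal M\phi}_\mu .
\]
On the other hand,
\[
0\leq\E\Big[\Big(\sum_{j=s}^m\phi(\sigma(j))\Big)^2\Big]=n\inner{\phi,\phi}_\mu+n(n-1)\inner{\phi,\mathcal M\phi}_\mu .
\]
So on mean-zero functions, all eigenvalues of $\mathcal M$ lie in $[-1/(n-1),0]$. It follows that $\Var_\mu[\mathcal M\phi]\leq\Var_\mu[\phi]/(n-1)^2$ for every $\phi$.

Write $\phi_y=k_s(y|\cdot)$. The density of $Y_s$ at $y$ is $\E_\mu[\phi_y]$, and given $\sigma(m)=i$ it is $(\mathcal M\phi_y)(i)$. Using $\KL\leq\chi^2$, the mutual information between $Y_s$ and $\sigma(m)$ under our conditioning is at most
\begin{equation}\label{eq:onestep}
\int\frac{\Var_\mu[\mathcal M\phi_y]}{\E_\mu[\phi_y]}\,dy~\leq~\frac{\kappa}{(n-1)^2}.
\end{equation}
We now remove the conditioning. By exchangeability, the chain rule, and the independence of $Y_0$ and $\sigma$,
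\[
I_t=I(Y_{0:t};\sigma(m))=\sum_{s=1}^tI\big(Y_s;\sigma(m)\mid Y_{0:s-1}\big)\leq\sum_{s=1}^t\frac{\kappa}{(m-s)^2}.
\]
The last bound in the lemma follows from $x^{-2}\leq2(\frac1x-\frac1{x+1})$ for $x\geq1$.\qed

\subsection{Proof of Theorem~\ref{thm:kl}}

Let $\mu k$ denote the output density of a channel $k$ whose input has law $\mu$. We first recall a standard contraction inequality (cf.\ \cite{ag}):
\begin{equation}\label{eq:sdpi}
\KL(\mu k\|uk)\leq\min\{1,\kappa(k)\}\cdot\KL(\mu\|u).
\end{equation}
The factor $1$ is data processing. For the other factor, let $\mu^z=u+z(\mu-u)$ for $z\in[0,1)$. The entries of $\mu-u$ sum to zero, so Cauchy--Schwarz gives
\[
\big(\mu k(y)-uk(y)\big)^2\leq\Var_{i\sim\mu^z}[k(y|i)]\cdot\sum_i\frac{(\mu(i)-u(i))^2}{\mu^z(i)} .
\]
Divide by $\mu^zk(y)$, integrate over $y$, and apply \eqref{eq:taylor} to both sides to get \eqref{eq:sdpi}.

Let $\mu_t$ be the law of $\sigma(t+1)$ given $Y_{0:t}$. The chain rule and \eqref{eq:sdpi} imply that for $T\leq m$,
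\begin{equation}\label{eq:chain}
\KL(P_T\|Q_T)=\sum_{t=0}^{T-1}\E_{P_T}\big[\KL(\mu_tk_{t+1}\|uk_{t+1})\big]\leq\min\{1,\kappa\}\sum_{t=0}^{T-1}I_t .
\end{equation}
By Lemma~\ref{lem:key}, the last sum is at most $\kappa\sum_{s=1}^{T-1}(T-s)/(m-s)^2$. Lemma~\ref{lem:sum} in the appendix now gives the first claim.

For the second claim it suffices to treat $N=1$. Indeed, the transcript of the earlier passes acts as a seed for the next pass, and the chain rule adds up the bounds. For $T=m$ we have $\sum_{t<m}I_t\leq\kappa\sum_{s<m}1/(m-s)\leq\kappa(1+\log m)$. It remains to show that if $\gamma>0$, then
\begin{equation}\label{eq:overlap}
\sum_{t<m}I_t\leq8\kappa\log(2e/\gamma).
\end{equation}

Let $p=\gamma/2$, and let $q_t$ be the probability density proportional to $\min_ik_t(\cdot|i)$. Define a channel $k_t'$ by $k_t(y|i)=p\,q_t(y)+(1-p)k'_t(y|i)$. Subtracting $p\,q_t(y)$ leaves the variance over $i$ unchanged, and reduces the mean by at most half. Hence $\kappa(k'_t)\leq2\kappa/(1-p)\leq4\kappa$.

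We can generate the transcript by declaring in advance that each iteration is \emph{erased}, independently with probability $p$. An erased iteration draws $Y_t$ from $q_t$, and any other iteration uses $k'_t$. The erasure pattern is independent of $\sigma$, so conditioning on it cannot decrease $I(Y_{0:t};\sigma(m))$. Fix the pattern. Erased iterations contribute no information. Just before the $j$-th non-erased iteration, the likelihood involves only $j-1$ positions of $\sigma$, and the other $m-j+1$ positions are exchangeable. So the proof of \eqref{eq:onestep} applies with $n=m-j+1$ and capacity $4\kappa$. If $J_t$ is the number of erasures among the first $t$ iterations, we obtain
\[
I_t\leq\E\left[\frac{8\kappa(t-J_t)}{m(m-t+J_t)}\right]\leq8\kappa\,\E\left[\frac1{m-t+J_t}\right]\leq8\kappa\min\left\{\frac1{m-t},\frac1{pm}\right\}.
\]
The last step uses $m-t+J_t\geq1+J_{m-1}$ and Lemma~\ref{lem:binom}. Summing over $t$ gives at most $8\kappa\int_0^m\min\{1/x,1/(pm)\}\,dx=8\kappa\log(e/p)$, which is \eqref{eq:overlap}.\qed

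\subsection{Proof of Corollary~\ref{cor:sgld}}

Let $s^2=2b/(\eta\beta)$. For each index $i_t$ in a batch, let the observation be $Y_t\sim\Ncal(\nabla f_{i_t}(\bw),s^2\mathbf I_d)$, where $\bw$ is the current iterate. The update $\bw\leftarrow\Pi_\Wcal(\bw-\frac\eta b\sum Y_t)$, with the sum over the batch, has the same law as \eqref{eq:sgld}. So the trajectory is a function of the transcript of an algorithm in our model. Since $(2G)^2=\theta s^2$, Lemma~\ref{lem:cap}(c) shows that this algorithm has capacity at most $e^\theta-1\leq2\theta$, and overlap at least $\exp(-1/2-\sqrt{2\theta\log m})$. Theorem~\ref{thm:kl} gives the upper bound.

For the converse, let $f_i(w)=Gw$ for half of the indices, and $f_i(w)=-Gw$ for the rest. The displacement of the iterate over a pass determines $Z=(s\sqrt m)^{-1}\sum Y_t$, with the sum over that pass. Under both schemes, different passes give independent copies of $Z$. Under reshuffling the gradients cancel, so $Z$ is standard normal, and $Z^2$ has mean $1$ and variance $2$. Under independent sampling, $Z^2$ has mean $1+\theta/4$. The fourth cumulant of $Z$ is then negative, so $\Var[Z^2]\leq2(1+\theta/4)^2\leq25/8$. Consider the test that compares the average of $Z^2$ over the $N$ passes with $1+\theta/8$. By Chebyshev's inequality, its two error probabilities sum to at most $(2+25/8)\cdot64/(N\theta^2)=328/(N\theta^2)$.\qed

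\subsection{Proof of Theorem~\ref{thm:private}}

We start with two properties of the vectors in \eqref{eq:lr}, valid for any algorithm of capacity at most $\kappa$. Under $Q_T$, the conditional density of $Y_t$ is $uk_t$. Integrating against it, and taking $\mu=u$ in the definition of capacity, gives
\begin{equation}\label{eq:moments}
\E_{Q_T}[\alpha_t\mid Y_{0:t-1}]=u,\qquad\E_{Q_T}\left[\norm{\alpha_t-u}^2\mid Y_{0:t-1}\right]\leq\frac\kappa m .
\end{equation}

Now let the algorithm be $\varepsilon$-private, and write $R=e^\varepsilon$. Fix a transcript, and set $\alpha_t=u$ for $T<t\leq m$. Any two entries of $\alpha_t$ have ratio at most $R$, so all entries lie in $[1/(Rm),R/m]$. Let $L=L(\alpha_1,\ldots,\alpha_m)$.

\paragraph{The upper bound.} By \eqref{eq:lr}, we must show that $L\leq C_\varepsilon$. Using Lemma~\ref{lem:entropy} on all $m$ rows would lose a power of $m$, so we first remove some rows at random. Let $p=1/(2R)$, and define probability vectors $\alpha'_t$ by $\alpha_t=pu+(1-p)\alpha_t'$. Since $p/m$ is at most half of the smallest entry of $\alpha_t$, any two entries of $\alpha_t'$ have ratio at most $2R-1\leq R^2$. By multilinearity,
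\[
L=\E_S\big[L((\alpha'_t)_{t\in S})\big],
\]
where $S$ contains each $t\in[m]$ independently with probability $1-p$.

Fix $S$ with $|S|\geq2$, and apply Lemma~\ref{lem:entropy} to $(\alpha_t')_{t\in S}$. Exchanging two values $i,j\in[m]$ is a bijection between the outcomes with $X_t=i$ and those with $X_t=j$, and it changes at most two coordinates of $X$. Hence $\nu_t(i)\leq R^4\nu_t(j)$, and Lemma~\ref{lem:ratio} gives $v_t\leq\sinh^2(2\varepsilon)/m=z/m$. Therefore
\begin{equation}\label{eq:thinned}
\log L((\alpha'_t)_{t\in S})\leq\frac{z\lambda|S|}{m}\leq z\Lambda_{|S|}=z\log\frac{em}{1+J},\qquad J=m-|S|.
\end{equation}
The final bound also holds if $|S|\leq1$, where the left hand side is zero. The variable $J$ is binomial with parameters $m,p$. With $j=\lceil z\rceil$, Jensen's inequality and Lemma~\ref{lem:binom} give
\[
L\leq\left(\E\left[\Big(\frac{em}{1+J}\Big)^j\right]\right)^{z/j}\leq\left(\frac{ej}{p}\right)^z=C_\varepsilon .
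\]

For Remark~\ref{rem:const}, we keep the relative entropy term in Lemma~\ref{lem:entropy}. All entries of $\nu_t$ and $\alpha_t'$ are at most $R^4/m$, so $\KL(\nu_t\|\alpha'_t)\geq A\norm{\nu_t-\alpha_t'}^2$ with $A=m/(2R^4)$. As $m\to\infty$, $\lambda/A\to0$ uniformly in $S$. The triangle inequality, followed by maximization over $\norm{\nu_t-\alpha'_t}$, shows that
\[
\lambda v_t-\KL(\nu_t\|\alpha_t')\leq\frac{\lambda\norm{\alpha_t'-u}^2}{1-\lambda/A}\leq(1+o(1))\,\frac\lambda m\cdot\frac{\sinh^2(\varepsilon/2)}{(1-p)^2}.
\]
So \eqref{eq:thinned} holds with the smaller value of $z$, and the rest is unchanged.

\paragraph{The reverse bound.} By (F2), we can write $\alpha_t(i)=x_ty_iD_{ti}$ with $x_t,y_i>0$ and $D$ doubly stochastic, and then $L\geq\prod_tx_t\prod_iy_i$. For any doubly stochastic matrix with rows $\pi_1,\ldots,\pi_m$, it follows that
\begin{equation}\label{eq:scaling}
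\sum_t\KL(\pi_t\|\alpha_t)=\sum_t\KL(\pi_t\|D_t)-\log\Big(\prod_tx_t\prod_iy_i\Big)\geq-\log L .
\end{equation}
We construct such a matrix by the rounding step of \cite{awr}. Let $\ell=\sum_t\alpha_t$ be the vector of column sums, and set
\[
e_t=\sum_i\alpha_t(i)\Big(1-\frac1{\ell_i}\Big)_+,\qquad W=\sum_te_t=\sum_i(\ell_i-1)_+=\sum_i(1-\ell_i)_+ .
\]
With the convention $0/0=0$, define
\[
\pi_t(i)=\frac{\alpha_t(i)}{\max\{1,\ell_i\}}+\frac{e_t}{W}(1-\ell_i)_+ .
\]
All row and column sums of this matrix equal $1$. Since $\alpha_t(i)\leq R/m$, we have $e_t\leq RW/m$, and so $|\pi_t(i)-\alpha_t(i)|\leq\frac Rm|\ell_i-1|$. Using \eqref{eq:scaling}, $\KL\leq\chi^2$ and $\alpha_t(i)\geq1/(Rm)$, we get
\[
-\log L\leq R^3\norm{\ell-\mathbf1}^2 .
\]
Under $Q_T$, the vector $\ell-\mathbf1=\sum_t(\alpha_t-u)$ is a sum of martingale differences. By \eqref{eq:moments} and Lemma~\ref{lem:cap}(b), its expected squared norm is at most $\sinh^2(\varepsilon/2)$. As $\KL(Q_T\|P_T)=\E_{Q_T}[-\log L]$, the claim follows.\qed

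\subsection{Proof of Theorem~\ref{thm:tail}}

\paragraph{The upper bound.} Suppose first that $T\leq m$. Let $L=dP_T/dQ_T$ and $Z_t=\min\{1,\Lambda_T\norm{\alpha_t-u}^2\}$. We may assume $c_1\geq1$. For $p\geq1$, convexity gives $e^{c_1pZ_t}\leq1+(e^{c_1p}-1)Z_t$. By \eqref{eq:moments},
\[
\E_{Q_T}\left[e^{c_1pZ_t}\mid Y_{0:t-1}\right]\leq\exp\left(e^{c_1p}\kappa\Lambda_T/m\right).
\]
Proposition~\ref{prop:per} states that $\log L\leq c_1\sum_tZ_t$, so iterating this bound yields
\[
\E_{Q_T}[L^p]\leq\exp\left(\rho\,e^{c_1p}\right).
\]
For $T=Nm$, the likelihood ratio is a product of $N$ factors of the form \eqref{eq:lr}, and the same argument applies with $\Lambda_m$ in place of $\Lambda_T$.

Let $D=\log(1/\delta)$, and choose $p=c_1^{-1}\log(e^{c_1}+D/\rho)\geq1$. H\"older's inequality gives $P_T(E)\leq(\E_{Q_T}[L^p])^{1/p}\delta^{1-1/p}$. Hence
\[
\log\frac{P_T(E)}\delta\leq\frac{D+\rho e^{c_1p}}p=\frac{2D+e^{c_1}\rho}{p}\leq e^{c_1}\rho+\frac{2c_1D}{\log(e+D/\rho)} .
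\]

\paragraph{The lower bound.} Fix an integer $j\geq2$, and let $m$ be a large multiple of $4$. In the first $m/4$ iterations, the algorithm asks ``is the index $1$?'' until the answer is yes. It then asks ``is the index $2$?'' until the answer is yes, and so on, and uses a constant channel once $j$ has been found. In each of the next $m/4$ iterations, it asks ``is the index at most $j$?''. Let $E$ be the event that $1,\ldots,j$ are all found in the first phase, and that every answer in the second phase is no.

Without replacement, $E$ occurs exactly when $1,\ldots,j$ appear in this order among the first $m/4$ positions. With replacement, each question in the first phase is answered yes with probability $1/m$, independently of the past. So as $m\to\infty$,
\[
P_{m/2}(E)=\frac{\binom{m/4}{j}}{m(m-1)\cdots(m-j+1)}\to\frac{4^{-j}}{j!},
\qquad
Q_{m/2}(E)\to\Pr\big(\mathrm{Poisson}(1/4)\geq j\big)\cdot e^{-j/4}.
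\]
The Poisson probability lies between $e^{-1/4}4^{-j}/j!$ and $4^{-j}/j!$. Thus, for large $m$, the number $\delta=Q_{m/2}(E)$ satisfies $\log(1/\delta)=\Theta(j\log j)$, while $P_{m/2}(E)\geq e^{j/5}\delta$. Letting $j$ grow proves the claim.\qed

\section{Summary and Open Questions}\label{sec:summary}

The time at which an algorithm can notice without-replacement sampling depends on how much it sees of each sample. The birthday bound is the extreme case in which it sees everything. With less feedback, with-replacement guarantees remain valid for much longer, even when the queries are adaptive. With private feedback, they hold over a full pass up to a constant factor on every instance.

Several questions remain. First, our bounds give nothing new for exact gradients, which can identify the sample. By \cite{koren} some assumption is needed there, and one would like a notion of capacity that counts only the information which affects later iterates. Second, our multi-pass results require a fresh permutation in each pass, and do not cover a single shuffle that is reused. Third, we do not know if the logarithmic factor in Theorem~\ref{thm:kl} can be removed whenever $\kappa$ is small, as it can for a fixed channel \cite{hnw1}. Finally, we handled mini-batches by splitting Gaussian noise among the samples. For feedback that depends jointly on several samples, such as a comparison of two losses, the posterior is no longer given by a permanent, and a different argument seems to be needed.

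\appendix
\section{Elementary Estimates}

\begin{lemma}\label{lem:ratio}
If a random variable $Z$ takes values in $[a,e^\varepsilon a]$ for some $a>0$, then $\Var[Z]\leq\sinh^2(\varepsilon/2)\,(\E[Z])^2$.
\end{lemma}
\begin{proof}
Rescale so that $\E[Z]=1$, and let $R=e^\varepsilon$. From $\E[(Ra-Z)(Z-a)]\geq0$ we get $\Var[Z]\leq(Ra-1)(1-a)$. The maximum of this over $a$ is $(R-1)^2/(4R)=\sinh^2(\varepsilon/2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
Since $\E_\mu[k(y|i)^2]\leq\max_ik(y|i)\cdot\E_\mu[k(y|i)]$, we have $\kappa(k)\leq\int\max_ik(y|i)\,dy-1$. This gives the bounds $m-1$ and $r-1$. Part (b) follows by applying Lemma~\ref{lem:ratio} for each $y$.

For (c), the integral defining the capacity equals $\E_{i\sim\mu}[\chi^2(k(\cdot|i)\|\mu k)]$. By convexity in the second argument, it is at most
\[
\max_{i,j}\chi^2\big(k(\cdot|i)\|k(\cdot|j)\big)=\max_{i,j}e^{\norm{\bg_i-\bg_j}^2/s^2}-1\leq e^\theta-1 .
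\]
Next, let $\mathbf h_i=(\bg_i-\bg_1)/s$, and let $\boldsymbol\xi$ be standard normal. Integrating against $k(\cdot|1)$ gives $\gamma(k)=\E[\exp(\min_i(\inner{\mathbf h_i,\boldsymbol\xi}-\norm{\mathbf h_i}^2/2))]$. The claim follows from Jensen's inequality and the Gaussian maximal inequality $\E[\min_i\inner{\mathbf h_i,\boldsymbol\xi}]\geq-\sqrt{2\theta\log m}$.
\end{proof}

\begin{lemma}\label{lem:sum}
For $1\leq T\leq m$, \ $\displaystyle\sum_{s=1}^{T-1}\frac{T-s}{(m-s)^2}\leq\frac{T(T-1)}{2(m-1)(m-T+1)}$.
\end{lemma}
\begin{proof}
The case $T=1$ is trivial. Otherwise, put $a=m-T+1$, $b=m-1$ and $n=b-a+1$. The claim becomes $\sum_{x=a}^b(x-a+1)/x^2\leq n(n+1)/(2ab)$, which is an equality for $b=a$. Fix $a$ and use induction on $b$. In passing from $b-1$ to $b\geq a+1\geq2$, the increase of the right hand side exceeds that of the left hand side by
\[
\frac{n(a+b-2)}{2ab(b-1)}-\frac n{b^2}=\frac{n(b-a)(b-2)}{2ab^2(b-1)}\geq0 .\qedhere
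\]
\end{proof}

\begin{lemma}\label{lem:binom}
If $J$ is binomial with parameters $n$ and $p>0$, and $j\geq1$ is an integer, then $\E[(1+J)^{-j}]\leq j!/((n+1)p)^j$.
\end{lemma}
\begin{proof}
We have $(J+1)\cdots(J+j)\leq j!\,(1+J)^j$, and
\[
\E\left[\frac1{(J+1)\cdots(J+j)}\right]=\frac{\sum_{x=0}^n\binom{n+j}{x+j}p^{x+j}(1-p)^{n-x}}{(n+1)\cdots(n+j)\,p^j}\leq\frac1{((n+1)p)^j}.\qedhere
\]
\end{proof}

\end{document}
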